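# The Exact Convexity Exponent of Brownian Kernel Ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive envelope of Brownian kernel ladders (BKLs) is known to be a quasi-Banach space. We ask whether it is in fact normable, and how much depth is needed to form convex combinations of its elements.

On a compact domain with nonempty interior in dimension $d\ge2$, the depth-$L$ complexity is a $p$-norm with $1/p=3/2-2^{1-L}$, and the envelope contains an isomorphic copy of $\ell^p$. Hence no renorming improves the exponent, the envelope is not normable for any $L\ge3$, and the best constant in the quasi-triangle inequality is $2^{1/2-2^{1-L}}$. In dimension one the same law holds with a delay of one layer. There the exponent is also the sharp fine index in two Besov embeddings, and it decides which Weierstrass series the ladders represent.

Since $p$ always exceeds $2/3$, the loss of convexity can be repaired cheaply: the closed convex hull of the depth-$L$ unit ball is bounded at depth $L+1$. Taking convex hulls after every layer costs at most $\lceil\log_2(L-1)\rceil$ further layers. We also determine when variation BKL spaces lie in the adaptive envelope, and when regularized least squares has unique fitted values.

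## 1. Introduction

A function-space model of deep learning assigns a complexity to each function it can represent. If the complexity is a norm, averaging predictors never increases it, and regularized learning with a convex loss is a convex problem in function space. Models built from a hierarchy of reproducing kernel Hilbert spaces (RKHSs) need not have this property, because the terms of a sum must share the same intermediate spaces. It is natural to ask what this sharing costs.

We answer this question for the Brownian kernel ladders of Mohammadigohari, Di Fatta, Nicosia, and Pardalos [10]. A ladder starts from linear functions. Each new kernel is an average of Brownian kernels pulled back by unit vectors of the current layer. The complexity $C_L(f)$ is the infimum of the top-layer norm of $f$ over all ladders of depth $L$. It is proved in [10] that
$$
C_L(f+g)\le 2^{1-2^{-L}}\big(C_L(f)+C_L(g)\big).
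\tag{1.1}
$$
This leaves open whether $C_L$ is a norm, or at least equivalent to one.

We show that, on domains with interior in dimension $d\ge2$, the geometry is governed by the exponents
$$
p_2=1,\qquad p_3=\tfrac45,\qquad p_4=\tfrac8{11},\qquad\ldots,\qquad p_L=\big(\tfrac32-2^{1-L}\big)^{-1}.
$$
An average of $N$ functions of complexity at most one has complexity at most $N^{1/p_L-1}$, and this order is attained. The growth is strictly slower than $\sqrt N$ at every depth. Random sampling approximates a convex combination with error of order $1/\sqrt N$, and the gap between these two rates allows one further layer to represent every convex combination at bounded cost.

The main difficulty is the lower bound, which must hold for all ladders, including those that encode the target nonlinearly in their hidden layers. We prove a scalar inequality showing that one Brownian profile cannot amplify the increments of a function at many scales at once. We then propagate this inequality through the ladder, using the Hilbert structure of each layer.

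*Relation to Hierarchical Kernel and Variation-Space Models.* Depth-two ladders are the Brownian kernel neural networks of Follain and Bach [5], whose penalty is a variation norm. The neural Hilbert ladders of Chen [3] precede BKLs and also lead to quasi-Banach spaces. For BKLs, (1.1) is the best previous estimate known to us, and we know of no previous lower bound.

The closest result for another model is due to Ongie and Parhi [12]. They show that weight decay in depth-$L$ ReLU networks induces a $(2/L)$-normed space, whose unit ball is nonconvex when $L>2$ and the input and output dimensions are at least two. A nonconvex ball does not by itself exclude an equivalent norm. Our result concerns scalar outputs and identifies the best exponent over all equivalent quasi-norms.

Other constructions impose convexity by definition. E and Wojtowytsch [4] and Nakhleh and Nowak [11] take convex hulls at every layer. The variation Brownian kernel ladders of Mohammadigohari [8] take one convex hull at the end, and [9] studies the adaptive ball on a finite sample through its support function, which depends only on the convex hull. We compare the adaptive envelope with the Brownian versions of these constructions. For shallow ReLU variation spaces, Li and Wang [7] obtain sharp Besov embeddings and use lacunary sums to test the fine index. The borrowed ingredients of our proofs are credited where they occur.

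*Contributions.*

1. We determine the convexity exponent and the best quasi-triangle constant of the adaptive envelope, for every depth and dimension, on all domains with nonempty interior.
2. On an interval, we place the envelope between two Besov spaces with the same smoothness and the same sharp fine index, and we characterize its Weierstrass series.
3. We prove that one additional layer absorbs the convex hull, and that logarithmically many layers absorb convexification at every level.
4. We determine when the variation space of [8] is contained in the envelope, and when least-squares fitted values are always unique.

Section 2 fixes notation and Section 3 defines the spaces. The results are stated in Section 4 and listed in Table 1. Their proofs are in the appendices.

| Result | Content |
|---|---|
| Theorem 1 | exact convexity exponent and non-normability |
| Theorem 2 | Besov embeddings and Weierstrass series |
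| Theorem 3 | depth needed for convexification |
| Corollaries 1, 2 | variation spaces and least squares |

*Table 1. Main results.*

## 2. Notation

Throughout, $\mathcal X\subset\mathbb R^d$ is compact, $|\cdot|$ is the Euclidean norm, and $R=\max_{x\in\mathcal X}|x|>0$. The space $\mathcal C(\mathcal X)$ of continuous functions carries the supremum norm, and $\overline{\operatorname{conv}}$ denotes the closed convex hull in this space. For a sequence $c$, we write $\|c\|_p$ for its $\ell^p$ quasi-norm. For $0<p\le1$, a *$p$-norm* is a quasi-norm satisfying $\|f+g\|^p\le\|f\|^p+\|g\|^p$. A $p$-norm is also an $r$-norm for every $r<p$.

The Brownian kernel is $k^{(\mathrm B)}(a,b)=(|a|+|b|-|a-b|)/2$. Its RKHS $\mathcal H_{\mathrm B}$ consists of the locally absolutely continuous functions $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and $\|g\|_{\mathrm B}:=\|g'\|_{L^2(\mathbb R)}<\infty$. We call its elements *profiles*. For $u\in\mathcal C(\mathcal X)$, put
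$$
k_u(x,x')=k^{(\mathrm B)}(u(x),u(x')),\qquad\text{so that}\qquad k_{cu}=|c|\,k_u .
$$

We use the exponents
$$
\alpha_L=2^{1-L},\qquad s_L=2^{2-L},\qquad \frac1{p_L}=\frac32-\alpha_L\quad(L\ge2),
$$
with the conventions $\alpha_1=p_1=1$, and we set
$$
p(d,L)=\begin{cases}p_L,&d\ge2,\\ p_{L-1},&d=1.\end{cases}
$$
The letter $A$ denotes a finite constant that may change from line to line. Subscripts list the parameters on which it depends.

## 3. Brownian Kernel Ladders and Their Convex Relaxations

### 3.1. The Adaptive Envelope

**Definition 1** (canonical ladder [10]). Let $\mathcal H^{(1)}$ be the RKHS of $K^{(1)}(x,x')=x\cdot x'$ on $\mathcal X$. Given $\mathcal H^{(l)}$, choose a Borel probability measure $\mu^{(l)}$ on its unit sphere, and let $\mathcal H^{(l+1)}$ be the RKHS of
$$
K^{(l+1)}=\int k_u\,d\mu^{(l)}(u).
$$
The sequence $(\mathcal H^{(1)},\ldots,\mathcal H^{(L)})$ is a *ladder* of depth $L$.

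The *adaptive envelope* $\widehat{\mathcal H}^{(L)}$ is the union of all top layers $\mathcal H^{(L)}$. Its complexity and unit ball are
$$
C_L(f)=\inf\big\{\|f\|_{\mathcal H^{(L)}}:\ \text{ladders with }f\in\mathcal H^{(L)}\big\},\qquad \mathcal B_L=\{f:C_L(f)\le1\}.
$$
Thus $C_L=\infty$ outside the envelope. In [10] this functional is written $\widehat C^{(L)}$.

### 3.2. Convex Relaxations

The most direct relaxation of $\mathcal B_L$ is $\overline{\operatorname{conv}}\,\mathcal B_L$. We also consider a smaller and a larger one.

**Definition 2** (path atoms and tree balls). Let $\mathcal U_1=\{x\mapsto w\cdot x:|w|=1\}$ and $\mathcal T_1=\mathcal B_1$. Define
$$
\mathcal U_{l+1}=\{g\circ u:\|g\|_{\mathrm B}\le1,\ u\in\mathcal U_l\},\qquad
\mathcal T_{l+1}=\overline{\operatorname{conv}}\{g\circ u:\|g\|_{\mathrm B}\le1,\ u\in\mathcal T_l\}.
$$

The elements of $\mathcal U_L$ are the path atoms of [8], with all directions allowed. The corresponding variation space, viewed as a space of continuous functions, is
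$$
\mathcal V^{(L)}=\bigcup_{t>0}t\,\overline{\operatorname{conv}}\,\mathcal U_L .
$$
The ball $\mathcal T_L$ is the Brownian analogue of the constructions in [4, 11]. Lemmas C1 and C2 give, by induction, $\mathcal U_L\subseteq\mathcal B_L\subseteq\mathcal T_L$.

## 4. Results: Geometric, Analytical, and Variational Properties

### 4.1. The Convexity Exponent

**Theorem 1** (exact convexity exponent). *Let $L\ge2$ and $p=p(d,L)$.*

*(i) $p$-triangle inequality: For every finite or countable family with $\sum_iC_L(f_i)^p<\infty$, the series $\sum_if_i$ converges uniformly, and*
$$
C_L\Big(\sum_if_i\Big)^p\le\sum_iC_L(f_i)^p .
\tag{4.1}
$$

*(ii) A copy of $\ell^p$: Suppose that $\mathcal X$ has nonempty interior and $L\ge3$. There are path atoms $f_1,f_2,\ldots\in\mathcal U_L$ with $\sum_j\|f_j\|_\infty<\infty$ such that, for every bounded sequence $c$,*
$$
\kappa_L\|c\|_p\le C_L\Big(\sum_jc_jf_j\Big)\le\|c\|_p .
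\tag{4.2}
$$
*Here $\kappa_L>0$ depends only on $L$, and infinite values are allowed.*

*(iii) Optimality: Suppose that $\mathcal X$ has nonempty interior. The least constant $Q$ such that $C_L(f+g)\le Q\,(C_L(f)+C_L(g))$ for all $f,g$ is $2^{1/p-1}$. For $0<r\le1$, the envelope admits an equivalent $r$-norm if and only if $r\le p$. In particular, it is normable if and only if $L=2$ or $(d,L)=(1,3)$.*

**Remark 1.**

1. *Comparison with (1.1).* For $d\ge2$, the best constant is $2^{1/2-2^{1-L}}$, which increases from $1$ to $\sqrt2$. The constant in (1.1) increases from $2^{3/4}$ to $2$.
2. *Why the exponent stays above $2/3$.* A component that enters a kernel with weight $t$ contributes unit-norm features of amplitude $\sqrt t$. The Brownian kernel is $1$-homogeneous, so the next layer inherits only the factor $\sqrt t$. The exponents of the successive losses therefore form a geometric series.
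3. *The delay in dimension one.* When $d=1$, all ladders have the same second layer, so the competition between summands starts one layer later.

### 4.2. Besov Regularity and Weierstrass Series

On an interval, the exponent has a classical interpretation. For $f\in\mathcal C([0,1])$, let
$$
\omega_q(f,t)=\sup_{0\le h\le t}\|f(\cdot+h)-f\|_{L^q[0,1-h]},\qquad
|f|_{B^s_{q,r}}=\big\|\big(2^{js}\omega_q(f,2^{-j})\big)_{j\ge0}\big\|_r ,
$$
where the maximum over $[0,1-h]$ is meant if $q=\infty$.

**Theorem 2** (sharp fine index). *Let $\mathcal X=[0,1]$, $L\ge3$, $s=2^{2-L}$, and $1/p=3/2-s$.*

*(i) Besov embeddings: Every continuous $f$ with $f(0)=0$ satisfies*
$$
A_L^{-1}|f|_{B^s_{1,p}}\le C_L(f)\le2\,|f|_{B^s_{\infty,p}} .
$$

*(ii) Weierstrass series: For a bounded sequence $c$, the function*
$$
W_c(x)=\sum_{j\ge1}c_j2^{-js}\sin(2^j\pi x)
$$
*belongs to $\widehat{\mathcal H}^{(L)}$ if and only if $c\in\ell^p$.*

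*(iii) Optimality: The envelope is contained in $B^s_{1,r}$ if and only if $r\ge p$. It contains all $f\in B^s_{\infty,r}$ with $f(0)=0$ if and only if $r\le p$.*

**Remark 2.** The function $\sum_jj^{-\theta}2^{-j/4}\sin(2^j\pi x)$ is an absolutely convergent sum of depth-four path atoms whenever $\theta>1$. It lies on a depth-four ladder exactly when $\theta>5/4$.

### 4.3. The Depth Needed for Convexification

When $\mathcal X$ has interior and $p(d,L)<1$, Theorem 1(ii) shows that $\overline{\operatorname{conv}}\,\mathcal B_L$ is not contained in $\widehat{\mathcal H}^{(L)}$. The depth in part (i) below is then the smallest possible.

**Theorem 3** (convexification by depth). *Let $\mathcal X$ be any compact set as in Section 2.*

*(i) One convex hull: For $L\ge2$ and $f\in\overline{\operatorname{conv}}\,\mathcal B_L$,*
$$
C_{L+1}(f)\le A\,2^{7L/4}\,d^{1/4}R^{2^{-L}},
$$
*where $A$ is universal.*

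*(ii) A convex hull at every layer: For $L\ge3$ and $f\in\mathcal T_L$,*
$$
C_{L+\lceil\log_2(L-1)\rceil}(f)\le A_{d,L,R}.
$$

**Corollary 1** (variation ladders). *For every $L\ge2$, one has $\mathcal V^{(L)}\subseteq\widehat{\mathcal H}^{(L+1)}$. If $\mathcal X$ has nonempty interior, then $\mathcal V^{(L)}\subseteq\widehat{\mathcal H}^{(L)}$ if and only if $L=2$ or $(d,L)=(1,3)$.*

### 4.4. Regularized Least Squares

For data $(x_i,y_i)_{i=1}^n$ in $\mathcal X\times\mathbb R$ and $\lambda>0$, consider
$$
\min_{f\in\widehat{\mathcal H}^{(L)}}\ \frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda C_L(f).
\tag{4.3}
$$
Minimizers exist by [10, Theorem 2], and the remark following that theorem notes that they may not be unique. We show that even their values at the data points can differ.

**Corollary 2** (uniqueness of fitted values). *Let $\mathcal X$ have nonempty interior, let $L\ge2$, and fix $\lambda>0$. The following are equivalent:*

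*(i) for every data set, all minimizers of (4.3) have the same vector $(f(x_i))_{i=1}^n$;*

*(ii) $L=2$ or $(d,L)=(1,3)$.*

## 5. Conclusion

Apart from the low-depth cases identified above, the adaptive BKL envelope on a domain with interior is not normable. Its convexity exponent is explicit and decreases to $2/3$. On an interval the same number governs the summability of oscillations across dyadic scales. The depth needed to recover convex combinations is small: one layer for the convex hull, and at most logarithmically many for the fully convexified hierarchy.

We do not know whether the factor $d^{1/4}$ in Theorem 3(i) is necessary, or whether the overhead in Theorem 3(ii) can be bounded independently of $L$. It also remains to determine how large the ratio between the complexity and its convex relaxation can be on a sample of $n$ points.

## Appendix A. Additional Notation

For kernels, $K\succeq K'$ means that $K-K'$ is positive semidefinite. For a finite signed measure $\sigma$ on $\mathcal X$, we write $\sigma(f)=\int f\,d\sigma$. For $b\ge0$, the profile
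$$
\operatorname{clip}_b(t)=\max\{-b,\min\{t,b\}\}
$$
satisfies $\|\operatorname{clip}_b\|_{\mathrm B}^2=2b$.

An *increment system* consists of a random point $\xi\in\mathcal X$ and a sequence of random points $\xi_j$ on the same probability space, each with the same law as $\xi$. No independence is assumed. It defines the seminorms
$$
\Delta_{j,q}(f)=\big(\mathbb E|f(\xi)-f(\xi_j)|^q\big)^{1/q},\qquad q\ge1,
$$
which are continuous on $\mathcal C(\mathcal X)$.

## Appendix B. Proofs

The proofs use the internal lemmas of Appendix C and the known results collected in Appendix D.

### B.1. Proof of Theorem 1(i)

Put $l_0=1$ if $d\ge2$ and $l_0=2$ if $d=1$. All ladders have the same layer $l_0$. For $d=1$, this holds because the first unit sphere is $\{x\mapsto\pm x\}$ and $k_{-u}=k_u$. In particular, $C_2$ is a Hilbert norm when $d=1$, and we may assume $L>l_0$.

**Step 1** (weighted amalgamation): We refine the equal-weight construction of [10, Lemma C6]. Take finitely many ladders, with layers $\mathcal H_i^{(l)}$, kernels $K_i^{(l)}$, and measures $\mu_i^{(l)}$. Let $t_i>0$ with $\sum_it_i=1$. Set $e_{l_0}=0$ and $e_{l+1}=1+e_l/2$. We construct a ladder such that
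$$
K^{(l)}\succeq\sum_it_i^{e_l}K_i^{(l)},\qquad l_0<l\le L .
\tag{B.1}
$$

Suppose that $K^{(l)}\succeq t_i^{e_l}K_i^{(l)}$ for each $i$. This holds at $l=l_0$, and follows from (B.1) at later levels. By Lemma D2, each unit vector $u$ of $\mathcal H_i^{(l)}$ satisfies
$$
0<\|u\|_{\mathcal H^{(l)}}\le t_i^{-e_l/2},
$$
and $u\mapsto u/\|u\|_{\mathcal H^{(l)}}$ is a continuous map between the two unit spheres. Let $\nu_i$ be the image of $\mu_i^{(l)}$ under this map, and choose $\mu^{(l)}=\sum_it_i\nu_i$. Then
$$
K^{(l+1)}\overset{(a)}=\sum_it_i\int\frac{k_u}{\|u\|_{\mathcal H^{(l)}}}\,d\mu_i^{(l)}(u)\overset{(b)}\succeq\sum_it_i^{1+e_l/2}K_i^{(l+1)} .
$$
Here (a) uses homogeneity, and (b) uses the norm bound and $k_u\succeq0$. This proves (B.1).

**Step 2** (choice of weights): Solving the recursion gives $e_L=2-2^{1+l_0-L}$, so $(1+e_L)/2=1/p$. Let $f_i\in\mathcal H_i^{(L)}$ have norm $n_i>0$. Set $S=\sum_in_i^p$ and $t_i=n_i^p/S$. By (B.1) and Lemma D2,
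$$
\Big\|\sum_if_i\Big\|_{\mathcal H^{(L)}}^2\le\sum_it_i^{-e_L}n_i^2=S^{e_L}\sum_in_i^{2-pe_L}=S^{2/p},
$$
because $2-pe_L=p$. Taking the infimum over the individual ladders proves (4.1) for finite families.

**Step 3** (countable families): Since $p\le1$, the pointwise bound in Lemma D1(i) gives uniform convergence of the series. The balls of $C_L$ are uniformly closed by Lemma D1(ii), so (4.1) passes to the limit. ∎

### B.2. Proof of Theorem 1(ii) for $d\ge2$

We construct a random point with independent binary digits. Each digit can be read by a ridge function, but only directions from its own arc read it efficiently.

Choose $x_0$, $\delta_0>0$, and a two-dimensional subspace $V$ such that $x_0+\{v\in V:|v|\le\delta_0\}\subseteq\mathcal X$. Let $\mathbb S$ be the unit circle of $V$. Fix pairwise disjoint nonempty open sets $J_1,J_2,\ldots\subset\mathbb S$ with $J_j=-J_j$.

**Step 1** (a sequence of finite sets): Start with $Z_0=\{x_0\}$. Given a finite set $Z_{j-1}\subset x_0+V$ with $M_j$ elements, and given $\delta_{j-1}$, make the following choices in order.

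1. Choose $w_j\in J_j$ such that $z\mapsto w_j\cdot z$ is injective on $Z_{j-1}$. Only finitely many directions are excluded.
2. By continuity, choose $0<\eta_j\le\delta_{j-1}/32$ and an open set $J_j'\subseteq J_j$ containing $\pm w_j$ such that
$$
|w\cdot(z-z')|>8\eta_j\qquad(w\in J_j',\ \ z\ne z'\in Z_{j-1}).
\tag{B.2}
$$
3. Choose a set $T_j\subset V\cap w_j^\perp$ of $2^jM_j$ points, each of length at most $\eta_j$.
4. The compact set $\mathbb S\setminus J_j'$ avoids $\pm w_j$. We can therefore choose $0<\delta_j\le\eta_j$ such that
$$
|w\cdot(y-y')|>2\delta_j\qquad(w\in\mathbb S\setminus J_j',\ \ y\ne y'\in T_j).
\tag{B.3}
$$

Put $Z_j=Z_{j-1}+T_j+\{0,\delta_jw_j\}$. By (B.2) and $T_j\perp w_j$, each element of $Z_j$ has exactly one representation of this form.

**Step 2** (the increment system): Let $y_j$ be uniform on $T_j$ and $\zeta_j$ uniform on $\{0,1\}$, all independent. Define
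$$
\xi=x_0+\sum_{j\ge1}(y_j+\zeta_j\delta_jw_j).
$$
The $j$th summand has length at most $2\eta_j\le\delta_{j-1}/16$, and $\delta_j\le\delta_{j-1}/32$. Hence the summands with index greater than $j$ have total length at most $\delta_j/8$. In particular, $\xi\in\mathcal X$.

Let $z_{j-1}$ be the partial sum through index $j-1$, including $x_0$. It is uniform on $Z_{j-1}$, and for every realization,
$$
|\xi-z_{j-1}|\le3\eta_j,\qquad |w_j\cdot(\xi-z_{j-1})-\zeta_j\delta_j|\le\delta_j/8 .
\tag{B.4}
$$
Obtain $\xi_j$ from $\xi$ by replacing $\zeta_j$ with $1-\zeta_j$. This defines an increment system with $|\xi-\xi_j|=\delta_j$. Put $a_j=(\delta_j/M_j)^{1/2}$, so that $a_{j+1}\le a_j/2$.

**Step 3** (second-layer increments): For $w\in\mathbb S$ and $t\in\mathbb R$, we claim that
$$
\mathbb P(|w\cdot\xi-t|\le\delta_j)\le M_j^{-1}\big(\mathbf 1_{J_j}(w)+2^{-j}\big).
\tag{B.5}
$$
If $w\in J_j'$, the event implies $|w\cdot z_{j-1}-t|\le4\eta_j$. By (B.2), this allows at most one value of $z_{j-1}$. If $w\notin J_j'$, condition on all variables except $y_j$. By (B.3), the event allows at most one value of $y_j$. This proves (B.5).

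Now let $w$ be any unit vector of $\mathbb R^d$. Write its projection onto $V$ as $b\widehat w$, with $0<b\le1$ and $\widehat w\in\mathbb S$. If the projection vanishes, all the increments below vanish, and we interpret $\mathbf 1_{J_j}(\widehat w)$ as zero. For $\|g\|_{\mathrm B}\le1$,
$$
\mathbb E|g(w\cdot\xi)-g(w\cdot\xi_j)|^2
\overset{(a)}\le\delta_j\int g'(t)^2\,\mathbb P(|w\cdot\xi-t|\le b\delta_j)\,dt
\overset{(b)}\le a_j^2\big(\mathbf 1_{J_j}(\widehat w)+2^{-j}\big).
\tag{B.6}
$$
Here (a) is the Cauchy–Schwarz inequality on the interval between the two arguments. Step (b) uses (B.5) and $w\cdot\xi=w\cdot x_0+b\,\widehat w\cdot(\xi-x_0)$.

Fix a ladder, and view $\mu^{(1)}$ as a measure on the unit sphere of $\mathbb R^d$. Define $\beta_j>0$ by
$$
\beta_j^2=\mu^{(1)}\{w:\widehat w\in J_j\}+2^{-j}.
$$
The sets $J_j$ are disjoint, so $\|\beta\|_2^2\le2$.

For a bounded random variable $\psi$ with $\mathbb E\psi^2\le1$, the formula $\sigma(h)=\mathbb E[\psi\,(h(\xi)-h(\xi_j))]$ defines a finite signed measure. Lemma C2 and (B.6) give $|\sigma(u)|\le a_j\beta_j\|u\|_{\mathcal H^{(2)}}$. Taking $\psi$ proportional to $u(\xi)-u(\xi_j)$ yields
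$$
\Delta_{j,2}(u)\le a_j\beta_j\|u\|_{\mathcal H^{(2)}} .
$$
Lemma C5 therefore applies with $\tau=2$ and gives
$$
\big\|\big(a_j^{-s_L}\Delta_{j,1}(f)\big)_j\big\|_{p_L}\le A_LC_L(f).
\tag{B.7}
$$

**Step 4** (reading the digits): Let $\phi$ be the continuous trapezoid that vanishes outside $[1/2,3/2]$, equals one on $[3/4,5/4]$, and is affine on the two remaining intervals. Then $\int\phi'^2=8$. Put
$$
\phi_j(t)=\sum_{z\in Z_{j-1}}\phi\Big(\frac{t-w_j\cdot z}{\delta_j}\Big).
$$
By (B.2), the summands have disjoint supports. Hence $0\le\phi_j\le1$ and $\int\phi_j'^2=8/a_j^2$. Lemma C1(iii) shows that
$$
f_j(x)=\tfrac14a_j^{s_L}\big(\phi_j(w_j\cdot x)-\phi_j(0)\big)
$$
belongs to $\mathcal U_L\subseteq\mathcal B_L$. The norms $\|f_j\|_\infty$ are summable.

By (B.2) and (B.4), we have $\phi_j(w_j\cdot\xi)=\zeta_j$ for every realization of the digits. Consequently, $f=\sum_ic_if_i$ satisfies
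$$
\Delta_{j,1}(f)=\tfrac14a_j^{s_L}|c_j|.
$$
The lower bound in (4.2) follows from (B.7), and the upper bound follows from (4.1). ∎

### B.3. Proof of Theorem 1(ii) for $d=1$

Choose an interval $I=[x_0,x_0+\rho]\subseteq\mathcal X$ with $\rho>0$. For $j\ge1$, put
$$
a_j=\sqrt\rho\,2^{-j},\qquad
\phi_j(x)=\mathbf 1_I(x)\sin\big(2^j\pi(x-x_0)/\rho\big),\qquad
f_j=\tfrac14a_j^{s_L}(\phi_j-\phi_j(0)).
$$
Since $\|\phi_j'\|_{L^2}=\pi/(\sqrt2a_j)$, Lemma C1(iii) gives $f_j\in\mathcal U_L$. The norms $\|f_j\|_\infty$ are summable, and (4.1) gives the upper bound in (4.2).

For any $h\in\mathcal C([0,1])$, pairing consecutive half-periods of the sine gives
$$
\Big|\int_0^1h(y)\sin(2^j\pi y)\,dy\Big|\le\omega_1(h,2^{-j}).
\tag{B.8}
$$
Let $f=\sum_ic_if_i$ and $h(y)=f(x_0+\rho y)$. By orthogonality, the left side of (B.8) equals $a_j^{s_L}|c_j|/8$. Lemma C6 now gives the lower bound. ∎

### B.4. Proof of Theorem 1(iii)

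Inequality (4.1) shows that $Q=2^{1/p-1}$ is admissible and that $C_L$ is an $r$-norm for $r\le p$. Every admissible $Q$ is at least one, so nothing remains to be proved when $L=2$.

Let $L\ge3$, and let $Q$ be admissible. Adding the functions of part (ii) along a binary tree gives
$$
\kappa_L2^{m/p}\le C_L(f_1+\cdots+f_{2^m})\le(2Q)^m\qquad(m\ge1).
$$
Hence $Q\ge2^{1/p-1}$. Similarly, an equivalent $r$-norm gives $C_L(f_1+\cdots+f_N)=O(N^{1/r})$, which forces $r\le p$. Finally, $p(d,L)=1$ exactly when $L=2$ or $(d,L)=(1,3)$. ∎

### B.5. Proof of Theorem 2

Note that $p=p(1,L)$.

*Part (i).* The first inequality is Lemma C6. For the second, let $P_j$ be the piecewise linear interpolant of $f$ on the grid of mesh $2^{-j}$. Put $P_{-1}=0$ and $v_j=P_j-P_{j-1}$. Then $f=\sum_{j\ge0}v_j$ uniformly. With $o_j=\omega_\infty(f,2^{-j})$, we have
$$
v_j(0)=0,\qquad\|v_j\|_\infty\le o_j,\qquad C_2(v_j)\le\|v_j'\|_{L^2[0,1]}\le2^jo_j .
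$$
Lemma C1(ii) gives $C_L(v_j)\le(2^jo_j)^s(2o_j)^{1-s}\le2\cdot2^{js}o_j$. Now apply (4.1).

*Part (ii).* For $I=[0,1]$, the functions of Section B.3 satisfy $W_c=4\sum_jc_jf_j$. The claim is therefore (4.2).

*Part (iii).* By (B.8) and a termwise estimate,
$$
\tfrac12|c_j|\le2^{js}\omega_1(W_c,2^{-j})\le2^{js}\omega_\infty(W_c,2^{-j})\le\sum_i|c_i|\,2^{(j-i)s}\min\{2,\pi2^{i-j}\},
$$
where $c_0=0$. Since $0<s<1$, the right side is a convolution with a geometrically decaying sequence. Such a convolution is bounded on every $\ell^r$, $0<r\le\infty$. Thus both Besov seminorms of $W_c$ with fine index $r$ are equivalent to $\|c\|_r$, and part (ii) gives necessity. Sufficiency follows from part (i) and the inclusions between $\ell^r$ spaces. ∎

### B.6. Proof of Theorem 3

In every dimension, (4.1) holds at depth $l$ with the exponent $p_l$, and hence also with the exponent $2/3$.

*Part (i).* Write $\alpha=\alpha_L$. By Lemmas D1(i) and C7, for each $k\ge0$ there is an average $F_k$ of $2^k$ elements of $\mathcal B_L$ such that
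$$
\|f-F_k\|_\infty\le AR^\alpha(d/\alpha)^{1/2}2^{-k/2}.
$$
By (4.1), $C_L(F_k)\le2^{k(1/p_L-1)}=2^{k(1/2-\alpha)}$. Put $G_0=F_0$ and $G_k=F_k-F_{k-1}$ for $k\ge1$. Then $f=\sum_kG_k$ uniformly, and
$$
C_{L+1}(G_k)\overset{(a)}\le\big(2\|G_k\|_\infty C_L(G_k)\big)^{1/2}\overset{(b)}\le AR^{\alpha/2}(d/\alpha)^{1/4}2^{-k\alpha/2}.
$$
Here (a) is Lemma C1(ii). Step (b) uses the two estimates on $F_k$ and, for $k=0$, the bound $\|F_0\|_\infty\le R^\alpha$. Summing with exponent $2/3$ gives
$$
C_{L+1}(f)\le AR^{\alpha/2}(d/\alpha)^{1/4}\Big(\sum_{k\ge0}2^{-k\alpha/3}\Big)^{3/2}\le AR^{\alpha/2}d^{1/4}\alpha^{-7/4}.
$$

*Part (ii).* In this part, constants may depend on $d,L,R$.

**Step 1** (approximation at the same depth): Put $\gamma_l=l-3+2^{2-l}$. Then $\gamma_1=0$ and $\gamma_{l+1}=\gamma_l+2(1/p_{l+1}-1)$. We claim that for $l\le L$, $f\in\mathcal T_l$, and $0<\varepsilon\le1$, there is $F$ with
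$$
\|f-F\|_\infty\le\varepsilon,\qquad C_l(F)\le A\varepsilon^{-\gamma_l}.
\tag{B.9}
$$
For $l=1$, take $F=f$. Assume the claim at level $l$, and let $f\in\mathcal T_{l+1}$.

Profiles of norm at most one satisfy $g(0)=0$ and $|g(a)-g(b)|\le|a-b|^{1/2}$. By induction, the generators of $\mathcal T_{l+1}$ therefore satisfy the hypotheses of Lemma C7 with $\alpha=\alpha_{l+1}$. Hence $f$ is within $\varepsilon/2$ of an average of $N\le A\varepsilon^{-2}$ functions $g_i\circ u_i$, where $\|g_i\|_{\mathrm B}\le1$ and $u_i\in\mathcal T_l$.

Replace each $u_i$ by an approximant $\widetilde u_i$ from (B.9) of accuracy $\varepsilon^2/4$. The new average $F$ is within $\varepsilon$ of $f$. Lemma C1(i) and (4.1) give
$$
C_{l+1}(F)\le N^{1/p_{l+1}-1}\max_iC_l(\widetilde u_i)^{1/2}\le A\varepsilon^{-\gamma_{l+1}} .
$$

**Step 2** (summation at a larger depth): Let $f\in\mathcal T_L$ and $m=\lceil\log_2(L-1)\rceil$. Apply (B.9) with $\varepsilon=2^{-k}$ and take successive differences. This gives $f=\sum_kG_k$ with $\|G_k\|_\infty\le A2^{-k}$ and $C_L(G_k)\le A2^{k\gamma_L}$. By Lemma C1(ii),
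$$
C_{L+m}(G_k)\le A\,2^{-k(1-2^{-m}(1+\gamma_L))}.
$$
For $L\ge3$ we have $1+\gamma_L<L-1\le2^m$. The bound therefore decays geometrically, and (4.1) completes the proof. ∎

### B.7. Proof of Corollary 1

The first assertion follows from $\mathcal U_L\subseteq\mathcal B_L$ and Theorem 3(i). If $p=p(d,L)=1$, then $\mathcal B_L$ is closed and convex, so it contains $\overline{\operatorname{conv}}\,\mathcal U_L$. If $p<1$, choose a nonnegative $c\in\ell^1\setminus\ell^p$ in Theorem 1(ii). Then $\sum_jc_jf_j\in\mathcal V^{(L)}\setminus\widehat{\mathcal H}^{(L)}$. ∎

### B.8. Proof of Corollary 2

If $p(d,L)=1$, the penalty is convex and the loss is strictly convex in the fitted vector, which is therefore unique. Suppose that $p(d,L)<1$.

**Step 1** (a finite witness): By Theorem 1(iii), the closed set $\mathcal B_L$ is not convex. Choose $f,g\in\mathcal B_L$ with $h=(f+g)/2\notin\mathcal B_L$. The compact sets $\{u\in\mathcal B_L:u(x)=h(x)\}$, $x\in\mathcal X$, have empty intersection. Hence there are points $x_1,\ldots,x_n$ such that no element of $\mathcal B_L$ agrees with $h$ at all of them.

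Let $V\subseteq\mathbb R^n$ be the space of evaluation vectors of $\widehat{\mathcal H}^{(L)}$ at these points. For $z\in V$, let $N(z)$ be the least complexity of an interpolant of $z$. By compactness of the balls, the minimum is attained and $N$ is lower semicontinuous. The function $N$ is absolutely homogeneous and is not convex. Expanding in a basis and using (4.1) gives $N(z)\le D|z|$ for some $D<\infty$.

**Step 2** (uniqueness would imply convexity): We adapt the fixed-point argument for the convexity of Chebyshev sets, which goes back to Klee [6]. For responses $y\in V$, the fitted vectors are exactly the minimizers over $V$ of
$$
|z-y|^2+n\lambda N(z).
$$
Suppose that the minimizer $z(y)$ is always unique. Comparison with $z=y$ gives $|z(y)-y|^2\le n\lambda D|y|$. If $y_k\to y$, every limit point of the bounded sequence $z(y_k)$ is a minimizer for $y$, by lower semicontinuity. Thus $z(\cdot)$ is continuous.

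For $z_0\in V$, the map $y\mapsto z_0+y-z(y)$ sends a sufficiently large ball of $V$ into itself. Brouwer's theorem gives $y$ with $z(y)=z_0$. Therefore $\Psi(z)=|z|^2+n\lambda N(z)$ satisfies
$$
\Psi(z)\ge\Psi(z_0)+2y\cdot(z-z_0)\qquad(z\in V).
$$
Since $z_0$ was arbitrary, $\Psi$ is convex. So is $n\lambda N(z)=\lim_{t\downarrow0}\Psi(tz)/t$, contradicting Step 1. ∎

## Appendix C. Internal Lemmas

The first two lemmas are elementary. Appending a Dirac layer is used in [10]. Clipped profiles and a finite-sample form of Lemma C2 appear in [9]. The main new estimates are Lemmas C3 and C5.

**Lemma C1** (composition and clipping). *Let $l\ge1$ and $u\in\widehat{\mathcal H}^{(l)}$.*

*(i) For every profile $g$, one has $C_{l+1}(g\circ u)\le\|g\|_{\mathrm B}\,C_l(u)^{1/2}$.*

*(ii) For $m\ge1$, one has $C_{l+m}(u)\le C_l(u)^{2^{-m}}(2\|u\|_\infty)^{1-2^{-m}}$.*

*(iii) Let $a>0$ and $v(x)=g(w\cdot x)$, where $|w|=1$, $\|g\|_{\mathrm B}\le4/a$, and $\|v\|_\infty\le2$. Then $a^{s_L}v/4\in\mathcal U_L$ for every $L\ge2$.*

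*Proof.* For (i), we may assume that $u$ has norm $t>0$ in the top layer of some ladder. Append the Dirac measure at $u/t$. The profile $g(t\,\cdot)$ has norm $\sqrt t\,\|g\|_{\mathrm B}$, so Lemma D1(iii) gives $C_{l+1}(g\circ u)\le\sqrt t\,\|g\|_{\mathrm B}$. Take the infimum over ladders.

For (ii), apply (i) repeatedly with $g=\operatorname{clip}_{\|u\|_\infty}$.

Statement (iii) is immediate for $L=2$. If $b=a^{s_L}$, the profile $b^{-1/2}\operatorname{clip}_{b/2}$ has norm one and maps $bv/4$ to $b^{1/2}v/4=a^{s_{L+1}}v/4$. This gives the induction step. ∎

**Lemma C2** (dual description of a layer). *For every ladder and every finite signed measure $\sigma$ on $\mathcal X$,*
$$
\sup_{\|f\|_{\mathcal H^{(l+1)}}\le1}\sigma(f)^2=\int\sup_{\|g\|_{\mathrm B}\le1}\sigma(g\circ u)^2\,d\mu^{(l)}(u).
$$
*Consequently, the unit ball of $\mathcal H^{(l+1)}$ is contained in*
$$
\overline{\operatorname{conv}}\{g\circ u:\|g\|_{\mathrm B}\le1,\ \|u\|_{\mathcal H^{(l)}}=1\}.
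$$

*Proof.* On the RKHS of a continuous kernel $K$, a compactly supported finite signed measure $\sigma$ has Riesz representer $x\mapsto\sigma(K(\cdot,x))$. Its squared dual norm is therefore $\iint K\,d\sigma\,d\sigma$. Apply this to $K^{(l+1)}$, and also to $k^{(\mathrm B)}$ with the image of $\sigma$ under $u$. The identity then follows from Fubini's theorem, since $k_u(x,x')$ is bounded and jointly continuous for $u$ on the unit sphere, by Lemma D1(i).

The set of functions $g\circ u$ in the statement is symmetric. By the identity, its support function dominates that of the unit ball. The Hahn–Banach theorem in $\mathcal C(\mathcal X)$ gives the inclusion. ∎

In the next lemma, the Hölder continuity of $g$ bounds each term of the series by $\|g\|_{\mathrm B}$. The point is that the whole series obeys a bound of the same order.

**Lemma C3** (one profile at many scales). *Let $q,r\ge1$ satisfy $2/q>1+1/r$, and let $0<\theta<1$. Let $U$ and $(U_j)$ be real random variables on one probability space, all with the same law. Suppose that*
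$$
\|U-U_j\|_{L^r}\le h_j,\qquad0<h_{j+1}\le\theta h_j .
$$
*Then every profile $g$ satisfies*
$$
\sum_j\frac{\|g(U)-g(U_j)\|_{L^q}}{\sqrt{h_j}}\le A_{q,r,\theta}\|g\|_{\mathrm B}.
$$

*Proof.* Let $\nu$ be the common law, and assume $\|g\|_{\mathrm B}\le1$. For $0<\varepsilon<1/2$, put
$$
b=\frac1{1-\varepsilon},\qquad\vartheta=\frac\varepsilon q,\qquad\chi=\frac1q-b\Big(\frac12+\vartheta\Big).
$$
As $\varepsilon\downarrow0$, $\chi$ tends to $1/q-1/2>1/(2r)$. Fix $\varepsilon$ so that $r\chi>1/2$. All constants below depend only on $q,r,\theta$. For $k\in\mathbb Z$, let $\mathcal I_k$ be a partition of $\mathbb R$ into half-open intervals of length $2^{k-1}$.

**Step 1** (a packing estimate for the law): Define
$$
F_k(a)=\nu\big([a-2^{k-1},a+2^{k-1}]\big),\qquad D_k=\{a:F_{k+3}(a)\ge2F_k(a)\}.
$$
The functions $F_k$ are upper semicontinuous, so the sets $D_k$ are Borel.

Suppose that $2^k<|a-a'|\le2^{k+1}$. The intervals defining $F_k(a)$ and $F_k(a')$ are disjoint, and both lie within distance $2^{k+2}$ of either point. Hence $F_{k+3}\ge F_k(a)+F_k(a')$ at both points. Considering the point with the smaller value of $F_k$, we obtain
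$$
2^k<|a-a'|\le2^{k+1}\quad\Longrightarrow\quad a\in D_k\ \text{ or }\ a'\in D_k .
\tag{C.1}
$$

Fix $a$ and a residue class modulo three. Along the indices $k$ in this class for which $a\in D_k$, the values $F_k(a)$ at least double from one index to the next. They never exceed one. Therefore
$$
\sum_{k:\,a\in D_k}F_k(a)^{b-1}\le\frac3{1-2^{1-b}} .
$$
Put $z_k=\sum_{I\in\mathcal I_k}\nu(I\cap D_k)^b$. Since $\nu(I)\le F_k(a)$ for $a\in I\in\mathcal I_k$,
$$
\sum_kz_k\le\sum_k\int_{D_k}F_k^{b-1}\,d\nu\le A .
\tag{C.2}
$$

**Step 2** (a packing estimate for the profile): For $I\in\mathcal I_k$, let $I^*$ be the concentric closed interval of length $9|I|$. Put
$$
\gamma_I=2^{-k/2}\int_{I^*}|g'|,\qquad\Gamma_k=\sup_{I\in\mathcal I_k}\gamma_I .
$$
The Cauchy–Schwarz inequality and the bounded overlap of the intervals $I^*$ give
$$
\sum_{I\in\mathcal I_k}\gamma_I^2\le\frac{81}2 .
\tag{C.3}
$$
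Let $\varphi$ be the decreasing rearrangement of $|g'|$, and let $G(t)=\int_0^t\varphi$. Then $\Gamma_k\le2^{-k/2}G(2^{k+3})$. Since $G$ is nondecreasing, Lemma D3 gives
$$
\sum_k\Gamma_k^2\le16\sum_k\int_{2^{k+3}}^{2^{k+4}}\frac{G(t)^2}{t^2}\,dt\le64 .
\tag{C.4}
$$

**Step 3** (increments of a given size): Let $E_{j,k}=\{2^k<|U-U_j|\le2^{k+1}\}$. On this event, set $Z=U$ if $U\in D_k$, and $Z=U_j$ otherwise. By (C.1), $Z\in D_k$. For $I\in\mathcal I_k$, put
$$
m_I=\mathbb P\big(E_{j,k}\cap\{Z\in I\}\big).
$$
Both $U$ and $U_j$ have law $\nu$, so $m_I\le2\nu(I\cap D_k)$. Thus
$$
\|m\|_b^b\le2^bz_k,\qquad\|m\|_b\le\|m\|_1=\mathbb P(E_{j,k}).
\tag{C.5}
$$
On $E_{j,k}\cap\{Z\in I\}$, both $U$ and $U_j$ lie in $I^*$. Consequently,
$$
\begin{aligned}
\big\|(g(U)-g(U_j))\mathbf 1_{E_{j,k}}\big\|_{L^q}
&\le2^{k/2}\Big(\sum_Im_I\gamma_I^q\Big)^{1/q}\\
&\overset{(a)}\le A\,2^{k/2}\,\Gamma_k^{1-2\vartheta}\|m\|_b^{1/q}\\
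&\overset{(b)}\le A\,2^{k/2}(\Gamma_k^2)^{1/2-\vartheta}z_k^{1/2+\vartheta}\,\mathbb P(E_{j,k})^\chi\\
&\overset{(c)}\le A\,2^{k/2}(\Gamma_k^2+z_k)\min\{1,(h_j2^{-k})^{r\chi}\}.
\end{aligned}
$$
Here (a) uses $\gamma_I^q\le\Gamma_k^{q-2\varepsilon}\gamma_I^{2\varepsilon}$, Hölder's inequality with exponents $b$ and $1/\varepsilon$, and (C.3). Step (b) uses (C.5) and $1/q=b(1/2+\vartheta)+\chi$. Step (c) uses the weighted arithmetic–geometric mean inequality and Markov's inequality.

**Step 4** (summation): For each $j$, the events $E_{j,k}$ partition $\{U\ne U_j\}$. By Minkowski's inequality, the series in the statement is at most
$$
A\sum_k(\Gamma_k^2+z_k)\sum_j\min\Big\{\Big(\frac{2^k}{h_j}\Big)^{1/2},\Big(\frac{h_j}{2^k}\Big)^{r\chi-1/2}\Big\}.
$$
The inner sum is bounded uniformly in $k$, because $h_{j+1}\le\theta h_j$ and $r\chi>1/2$. Estimates (C.2) and (C.4) finish the proof. ∎

The following lemma is a standard randomization argument from the factorization theory of operators.

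**Lemma C4** (a common majorant on a Hilbert space). *Let $N_j$ be seminorms on a Hilbert space such that $\sum_jN_j(f)\le D\|f\|$ for all $f$. Then $b_j=\sup_{\|f\|\le1}N_j(f)$ satisfies $\|b\|_2\le D$.*

*Proof.* Take finitely many vectors $f_j$ in the unit ball, numbers $t_j\ge0$, and independent uniform signs $\epsilon_j$. Put $F=\sum_j\epsilon_jt_jf_j$. Since $\mathbb E[\epsilon_jF]=t_jf_j$, Jensen's inequality gives
$$
\sum_jt_jN_j(f_j)\le\mathbb E\sum_jN_j(F)\le D\,(\mathbb E\|F\|^2)^{1/2}\le D\|t\|_2 .
$$
Take the supremum over the $f_j$, and then over $t$. ∎

**Lemma C5** (propagation through a ladder). *Fix an increment system, numbers $0<a_{j+1}\le a_j/2$, and $\tau\in\{2,\infty\}$. Suppose that for every second layer $\mathcal H^{(2)}$ there is a positive sequence $\beta$ with $\|\beta\|_\tau\le2$ such that*
$$
\Delta_{j,2}(u)\le a_j\beta_j\|u\|_{\mathcal H^{(2)}}\qquad\text{for all }j\text{ and all }u\in\mathcal H^{(2)} .
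$$
*Then, for $L\ge3$ and $f\in\widehat{\mathcal H}^{(L)}$,*
$$
\big\|\big(a_j^{-s_L}\Delta_{j,1}(f)\big)_j\big\|_p\le A_LC_L(f),
$$
*where $p=p_L$ if $\tau=2$, and $p=p_{L-1}$ if $\tau=\infty$.*

*Proof.* For $l\ge2$, define
$$
\frac1{q_l}=1-\frac{3^{2-l}}2,\qquad\frac1{\tau_l}=1-s_l\Big(1-\frac1\tau\Big).
$$
Then $q_2=2$, $\tau_2=\tau$, and
$$
\frac2{q_{l+1}}>1+\frac1{q_l},\qquad\frac1{\tau_{l+1}}=\frac12+\frac1{2\tau_l}.
$$
Fix a ladder. We prove by induction that for each $l\ge2$ there is a positive sequence $\beta^{(l)}$ such that
$$
\|\beta^{(l)}\|_{\tau_l}\le A_l,\qquad
\Delta_{j,q_l}(u)\le a_j^{s_l}\beta_j^{(l)}\|u\|_{\mathcal H^{(l)}} .
\tag{C.6}
$$
The sequence may depend on the ladder, but the constant does not. The case $l=2$ is the hypothesis. Assume (C.6) at level $l$.

**Step 1** (a slowly varying majorant): We use a frequency envelope, as in Tao [14]. Put
$$
\widetilde\beta_j=\sup_i2^{-s_l|i-j|/2}\beta_i^{(l)},\qquad h_j=a_j^{s_l}\widetilde\beta_j .
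$$
Then $\widetilde\beta\ge\beta^{(l)}$, and Young's convolution inequality gives $\|\widetilde\beta\|_{\tau_l}\le A_l$. Moreover, $\widetilde\beta_{j+1}\le2^{s_l/2}\widetilde\beta_j$, so $h_{j+1}\le2^{-s_l/2}h_j$.

**Step 2** (the Brownian step): Let $u$ be a unit vector of $\mathcal H^{(l)}$, and let $\|g\|_{\mathrm B}\le1$. Apply Lemma C3 with $U=u(\xi)$, $U_j=u(\xi_j)$, $q=q_{l+1}$, and $r=q_l$. This gives
$$
\sum_jh_j^{-1/2}\Delta_{j,q_{l+1}}(g\circ u)\le A_l .
$$
The numbers $h_j$ do not depend on $u$. The left side is a convex, lower semicontinuous functional on $\mathcal C(\mathcal X)$, evaluated at $g\circ u$. Lemma C2 therefore yields
$$
\sum_j\frac{\Delta_{j,q_{l+1}}(f)}{a_j^{s_{l+1}}\widetilde\beta_j^{1/2}}\le A_l\|f\|_{\mathcal H^{(l+1)}}\qquad(f\in\mathcal H^{(l+1)}).
\tag{C.7}
$$

**Step 3** (the Hilbert step): By Lemma C4, the $j$th summand in (C.7) is at most $b_j\|f\|_{\mathcal H^{(l+1)}}$, where $b$ is independent of $f$ and $\|b\|_2\le A_l$. After enlarging $b$ slightly, we may assume that it is positive. Set $\beta_j^{(l+1)}=b_j\widetilde\beta_j^{1/2}$. Hölder's inequality gives
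$$
\|\beta^{(l+1)}\|_{\tau_{l+1}}\le\|b\|_2\,\|\widetilde\beta\|_{\tau_l}^{1/2}\le A_{l+1}.
$$
This proves (C.6) at level $l+1$.

**Step 4** (the top layer): Use (C.7) with $l=L-1$, together with $\Delta_{j,1}\le\Delta_{j,q_L}$. It shows that $(a_j^{-s_L}\Delta_{j,1}(f))_j$ is the product of $\widetilde\beta^{1/2}$ and a sequence of $\ell^1$ norm at most $A_L\|f\|_{\mathcal H^{(L)}}$. By Hölder's inequality, its $\ell^p$ quasi-norm is at most $A_L\|f\|_{\mathcal H^{(L)}}$, where
$$
\frac1p=1+\frac1{2\tau_{L-1}}=\frac32-s_L\Big(1-\frac1\tau\Big).
$$
This is the stated exponent. Take the infimum over ladders. ∎

**Lemma C6** (increments on an interval). *Let $d=1$, $L\ge3$, and $[x_0,x_0+\rho]\subseteq\mathcal X$ with $\rho>0$. Put $a_j=\sqrt\rho\,2^{-j}$. For $f\in\widehat{\mathcal H}^{(L)}$, the function $h(y)=f(x_0+\rho y)$ on $[0,1]$ satisfies*
$$
\big\|\big(a_j^{-s_L}\omega_1(h,2^{-j})\big)_{j\ge0}\big\|_{p_{L-1}}\le A_LC_L(f).
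$$

*Proof.* Choose $t_j\in[0,2^{-j}]$ attaining the supremum in $\omega_1(h,2^{-j})$. Let $Y$ be uniform on $[0,2]$, let $\Phi(y)=\operatorname{dist}(y,2\mathbb Z)$, and put
$$
\xi=x_0+\rho\,\Phi(Y),\qquad\xi_j=x_0+\rho\,\Phi(Y+t_j).
$$
All these points are uniform on the interval, so they form an increment system. Restricting the expectation to $Y\in[0,1-t_j]\cup[1,2-t_j]$ gives $\Delta_{j,1}(f)\ge\omega_1(h,2^{-j})$.

The second-layer kernel is the restriction of $k^{(\mathrm B)}$ to $\mathcal X$. By Lemma D1(iii), each $u\in\mathcal H^{(2)}$ is the restriction of a profile of the same norm. The $2$-periodic function $v(y)=u(x_0+\rho\,\Phi(y))$ is therefore absolutely continuous, and $\mathbb E\,v'(Y)^2\le\rho\|u\|_{\mathcal H^{(2)}}^2$. Hence
$$
\Delta_{j,2}(u)\le t_j\big(\mathbb E\,v'(Y)^2\big)^{1/2}\le a_j\|u\|_{\mathcal H^{(2)}} .
$$
Apply Lemma C5 with $\tau=\infty$ and $\beta_j=1$. ∎

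The last lemma is Maurey's sampling argument [13] in the supremum norm, a form used for neural networks by Barron [2].

**Lemma C7** (uniform sampling). *Let $0<\alpha\le1$, and suppose that every $h\in\mathcal A\subset\mathcal C(\mathcal X)$ satisfies*
$$
|h(x)|\le|x|^\alpha,\qquad|h(x)-h(x')|\le|x-x'|^\alpha .
$$
*For $f\in\overline{\operatorname{conv}}\,\mathcal A$ and $N\ge1$, there are $h_1,\ldots,h_N\in\mathcal A$ with*
$$
\Big\|f-\frac1N\sum_{i=1}^Nh_i\Big\|_\infty\le AR^\alpha\sqrt{\frac d{\alpha N}} ,
$$
*where $A$ is universal.*

*Proof.* At the cost of increasing $A$, we may assume that $f$ is a finite convex combination. Sample the $h_i$ independently according to its weights. Extend all functions to $\mathcal X\cup\{0\}$ by the value zero at the origin, and put
$$
Z_x=N^{-1/2}\sum_i\big(h_i(x)-f(x)\big).
$$
Then $Z_0=0$. By Hoeffding's lemma, $Z$ satisfies the hypothesis of Lemma D4 for the metric $|x-x'|^\alpha$. In this metric, the covering number at radius $tR^\alpha$ is at most $(3t^{-1/\alpha})^d$ for $0<t<1$, and equals one for $t\ge1$. Therefore
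$$
\mathbb E\sup_x|Z_x|\le AR^\alpha\int_0^1\sqrt{d\ln3+(d/\alpha)\ln(1/t)}\,dt\le AR^\alpha\sqrt{d/\alpha}.
$$
Some realization satisfies this bound. ∎

## Appendix D. External Lemmas

**Lemma D1** (basic properties of ladders; [10, Lemmas C1, C2, C4, C10, C11]).

*(i) Every $f$ in the unit ball of a layer $\mathcal H^{(l)}$ satisfies $|f(x)|\le|x|^{\alpha_l}$ and $|f(x)-f(x')|\le|x-x'|^{\alpha_l}$. Hence so does every $f\in\mathcal B_l$.*

*(ii) For $L\ge2$, the ball $\mathcal B_L$ is compact in $\mathcal C(\mathcal X)$.*

*(iii) The RKHS of $k_u$ is $\{g\circ u:g\in\mathcal H_{\mathrm B}\}$. The norm of an element is the minimum of $\|g\|_{\mathrm B}$ over its representations.*

**Lemma D2** (sums and domination of kernels; Aronszajn [1]). *Let $K\succeq\sum_{i=1}^Nc_iK_i$, where the $K_i$ are kernels and $c_i>0$. If $f_i\in\mathcal H_{K_i}$, then $\sum_if_i\in\mathcal H_K$ and*
$$
\Big\|\sum_if_i\Big\|_{\mathcal H_K}^2\le\sum_ic_i^{-1}\|f_i\|_{\mathcal H_{K_i}}^2 .
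$$

**Lemma D3** (Hardy's inequality). *For nonnegative $\varphi\in L^2(0,\infty)$,*
$$
\int_0^\infty\Big(\frac1t\int_0^t\varphi\Big)^2dt\le4\int_0^\infty\varphi^2 .
$$

**Lemma D4** (Dudley's inequality; see [15, Chapter 5]). *Let $(Z_t)$ be a centered process with continuous paths on a compact metric space $(T,\varrho)$. Suppose that $\mathbb Ee^{\lambda(Z_s-Z_t)}\le e^{\lambda^2\varrho(s,t)^2/2}$ for all $s,t\in T$ and $\lambda\in\mathbb R$. Then, for every $t_0\in T$,*
$$
\mathbb E\sup_t|Z_t-Z_{t_0}|\le A\int_0^\infty\sqrt{\ln\mathcal N(T,\varrho,\varepsilon)}\,d\varepsilon,
$$
*where $\mathcal N$ is the covering number and $A$ is universal.*
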